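# The Transformation Logics on Bounded Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ronca's Transformation Logics form strict hierarchies of expressivity, but the separations need inputs of unbounded length. We determine how much of each separation remains on inputs of length at most $\ell$. For every fixed finite set of semigrouplike operators and every fixed regular language, the smallest program that is correct on such inputs has size $\Theta(1)$, $\Theta(\log\ell)$, $\Theta(\sqrt{\ell/\log\ell})$, $\Theta(\sqrt\ell)$, or $\Theta(\ell)$. We say which case applies, and all five occur. In particular, the parity operator alone simulates any fixed finite group at logarithmic cost. The flip-flop costs $\Theta(\sqrt\ell)$ with either the parity operator or the once operator, and $\Theta(\sqrt{\ell/\log\ell})$ with both.

## 1 Introduction

A Transformation Logic [Ronca, 2024] is a temporal logic of the past, determined by a choice of operators. With the flip-flop $\mathcal F$, the cyclic operators $\mathcal C_p$, and the set $\mathbf P$ of all prime operators, Ronca obtains the hierarchy
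$$\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathcal C_2)\sqsubset\mathcal L(\mathcal F,\mathcal C_2,\mathcal C_3)\sqsubset\cdots\sqsubset\mathcal L(\mathbf P),$$
along with a hierarchy of logics without the flip-flop.

The intended applications include planning and reinforcement learning, where episodes often have a known maximum length $\ell$. On such episodes every logic expresses every regular language, since $O(\ell)$ delays store the whole input. A separation then says only that program size must grow with $\ell$. We ask how far this can be strengthened: how fast must it grow?

**Example 1.** At each step a gate is told to open, is told to close, or receives no command. One flip-flop tracks whether it is open. If the only transformation operator is the once operator $\Diamond$, or the parity operator $\mathcal C_2$, the optimal size is $\Theta(\sqrt\ell)$. With both, it is $\Theta(\sqrt{\ell/\log\ell})$.

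**Example 2.** In Ronca's cycling race, with a fixed number $n\ge5$ of cyclists, we want to know whether the current ranking is the initial one. No set of solvable group operators expresses this, even with flip-flops. Yet $O(\log\ell)$ parity operators suffice up to horizon $\ell$, without any flip-flop or delay.

**Summary of the contribution.** We determine the optimal size up to constant factors for every finite set of semigrouplike operators and every regular language. The constants depend on the operators and on the language. The lower bounds hold even when Boolean definitions are free, and the upper bounds count every symbol.

In the hierarchy above, the first separation can be strengthened to a linear lower bound. Every later one can be strengthened to a logarithmic lower bound, and no further. Most of the work concerns logics without the flip-flop, where the two intermediate rates appear.

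**Appendix.** All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Automata

Automata are finite and deterministic. We write $qw$ for the state reached from $q$ on the word $w$, and we compose transformations from left to right. A word $w$ *fixes* $q$ if $qw=q$, and it *merges* $q,q'$ if $qw=q'w$. A *region* is a maximal set of mutually reachable states.

A regular language is star-free iff its minimal automaton has no state $q$, word $y$, and $n\ge2$ with $qy^n=q\ne qy$ [Schützenberger, 1965; McNaughton and Papert, 1971].

### 2.2 The Transformation Logics

An *operator* $\langle X,T,\phi,\psi\rangle$ has a domain $X$, a set $T$ of transformations of $X$, and maps $\phi:\mathbb B^m\to T$ and $\psi:X\to\mathbb B^n$. A *program* of $\mathcal L(\mathbf T)$ is a finite nonrecursive set of definitions of three kinds.

- A *static* definition gives a variable the current value of a propositional formula.
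- A *delay* definition $a:=\mathcal Db$ gives $a$ the previous value of $b$, and the value false at time 1.
- A *transformation* definition has an operator from $\mathbf T$ and an initial element of its domain. At each step it applies the transformation that $\phi$ assigns to its operands, and outputs $\psi$ of the new element.

A *query* is a program with a designated variable. It accepts the non-empty words at whose last position that variable holds. Accordingly, our languages consist of non-empty words over an alphabet of truth assignments. The *size* of a program is its number of symbol occurrences.

The *once operator* $\Diamond$ has domain $\{0,1\}$ and two transformations, the identity and the constant 1. The *flip-flop* $\mathcal F$ also has the constant 0. The *cyclic operator* $\mathcal C_p$ has domain $\mathbb Z_p$ and all translations. A *semigrouplike* operator is a finite semigroup acting on itself by right multiplication, with $\phi$ surjective and $\psi$ injective.

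We use two results of Ronca [2024, Theorems 2 and 3].

- **(R1)** Every regular language is expressible with $\mathcal F$ and finite group operators.
- **(R2)** The logic $\mathcal L(\mathcal F)$ expresses exactly the star-free languages.

## 3 The Horizon Cost

**Definition 1.** The *cost* of a language $L$ in $\mathcal L(\mathbf T)$ at horizon $\ell$ is the least size of a query that agrees with $L$ on all words of length at most $\ell$.

### 3.1 Closed Operators

Our results apply to a slightly larger class than the semigrouplike operators.

**Definition 2.** A finite operator $\langle X,T,\phi,\psi\rangle$ is *closed* if $T$ is closed under composition, $\phi$ is surjective, and $\psi$ is injective.

Every semigrouplike operator is closed, and so are $\Diamond$, $\mathcal F$, and $\mathcal C_p$.

**Definition 3.** Let $\mathcal O$ be $\Diamond$, $\mathcal F$, or $\mathcal C_p$. A set $\mathbf T$ *offers* $\mathcal O$ if the domain of $\mathcal O$ can be identified with a subset of the domain of some operator in $\mathbf T$, so that each transformation of $\mathcal O$ is the restriction of a transformation of that operator. It *offers a counter* if it offers $\mathcal C_p$ for some prime $p$.

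If a set of closed operators offers $\mathcal O$, then $\mathcal O$ can be used at constant cost, with static definitions translating the encodings. A set that offers $\mathcal F$ also offers $\Diamond$.

**Definition 4.** An automaton *has a flip-flop* if there are distinct states $r_0,r_1$ and non-empty words $e,y_0,y_1$ with $r_ie=r_i$ and $r_iy_j=r_j$ for all $i,j\in\{0,1\}$. A regular language is *flip-flop-free* if its minimal automaton has no flip-flop.

### 3.2 The Classification

From now on, **$\mathbf T$ is a fixed finite set of closed operators and $L$ is a fixed regular language.** Asymptotic notation refers to $\ell\to\infty$.

**Theorem 1 (Classification).** *If $\mathcal L(\mathbf T)$ expresses $L$, the cost of $L$ is $\Theta(1)$. Otherwise it is as follows.*

| $\mathbf T$ offers | no counter | a counter |
|---|---|---|
| neither $\Diamond$ nor $\mathcal F$ | $\Theta(\ell)$ | $\Theta(\log\ell)$ if $L$ is flip-flop-free, else $\Theta(\sqrt\ell)$ |
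| $\Diamond$ but not $\mathcal F$ | $\Theta(\sqrt\ell)$ if $L$ is star-free, else $\Theta(\ell)$ | $\Theta(\log\ell)$ if $L$ is flip-flop-free, else $\Theta(\sqrt{\ell/\log\ell})$ |
| $\mathcal F$ | $\Theta(\ell)$ | $\Theta(\log\ell)$ |

The language of Example 1 is star-free and not flip-flop-free. The language of Example 2 is flip-flop-free, and it is inexpressible in $\mathcal L(\mathcal C_2)$ by the theorem of Krohn and Rhodes [1965]. Parity has linear cost in $\mathcal L(\mathcal F)$. Thus all five rates occur.

## 4 Lower Bounds

Every bound in this section holds already for the number of delay and transformation definitions. The first two follow from standard pumping arguments.

**Theorem 2.** *If $\mathcal L(\mathbf T)$ does not express $L$, the cost is $\Omega(\log\ell)$.*

**Theorem 3.** *Suppose $\mathbf T$ offers no counter. The cost is $\Omega(\ell)$ if (i) $L$ is not star-free, or (ii) $\mathbf T$ does not offer $\Diamond$ and $\mathcal L(\mathbf T)$ does not express $L$.*

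A flip-flop forgets its old bit whenever it is written. Without flip-flops, a program of size $s$ forgets old information only when an operator leaves a region of its domain. This happens $O(s)$ times, and each occurrence is described by $O(\log\ell)$ bits. Spacing the writes $\Theta(s)$ steps apart gives the next result.

**Theorem 4.** *Suppose $L$ is not flip-flop-free. If $\mathbf T$ does not offer $\mathcal F$, the cost is $\Omega(\sqrt{\ell/\log\ell})$. If $\mathbf T$ does not offer $\Diamond$, it is $\Omega(\sqrt\ell)$.*

Without counters, a square-root bound holds for every inexpressible language. We show that a program which is correct for quadratically many steps can be rebuilt into one that is always correct.

**Theorem 5.** *Suppose $\mathbf T$ offers $\Diamond$, but neither $\mathcal F$ nor a counter. If $\mathcal L(\mathbf T)$ does not express $L$, the cost is $\Omega(\sqrt\ell)$.*

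## 5 Upper Bounds

A program *simulates* an operator up to horizon $\ell$ if, for a given initial element, it produces the same outputs on all operand sequences of length at most $\ell$.

**Theorem 6.** *If $\mathbf T$ offers a counter, every fixed finite group operator can be simulated up to horizon $\ell$ with size $O(\log\ell)$.*

The usual logarithmic construction stores products of blocks and later overwrites them, which requires flip-flops. We instead build a constant-size filter from counters. On every long enough sequence of non-identity elements, it turns a constant fraction of them into the identity. It changes their product only by factors that can be read from its state.

**Corollary 1.** *Fix a finite group $G$ and a prime $p$. For every $\ell\ge2$ there is an automaton over $G$ with $\ell^{O(1)}$ states, whose transformations generate a $p$-group, and whose state determines the product of every input of length at most $\ell$.*

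**Theorem 7.** *If $\mathbf T$ offers a counter and $L$ is flip-flop-free, the cost is $O(\log\ell)$.*

Finally, the logarithmic factor in Theorem 4 cannot be removed. With the help of counters, a single $\Diamond$ is enough to mark a value of $\Theta(\log\ell)$ bits as out of date.

**Theorem 8.** *The flip-flop can be simulated up to horizon $\ell$ with size $O(\sqrt\ell)$ if $\mathbf T$ offers $\Diamond$ or a counter, and with size $O(\sqrt{\ell/\log\ell})$ if it offers both.*

## 6 Related Work

Ronca [2024] separates the logics without bounding program size in terms of the horizon. Our measure is an analogue of automaticity [Karp, 1967; Shallit and Breitbart, 1996], and Theorem 2 is the familiar argument from that setting. Borelli et al. [2026] study the succinctness of cascades that must be correct at all lengths. Göller and Manuel [2026] classify regular languages by circuit complexity, a model that sees the whole input at once.

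The counting in Theorem 4 comes from the lower bounds for reversible and quantum automata that remember their last letter [Ambainis et al., 2002]. Here it has to accommodate delays and irreversible operators, which account for the square root and the logarithm. Decompositions that avoid the flip-flop go back to Stiffler [1973]. The expressibility step in Theorem 7 is a version of his results, and we prove it for completeness.

Liu et al. [2023] simulate automata on bounded lengths with transformers of logarithmic depth. Heo et al. [2026] do so with logarithmically many abelian state-space layers, with a total dimension exponential in the horizon. Their layers are continuous. For finite groups, Theorem 6 uses discrete abelian layers with logarithmically many bits in total. Its repeated shortening is in the spirit of the contraction argument of Grigorchuk [1980].

Theorem 8 is related to write-once memories [Rivest and Shamir, 1982]. There the encoder reads the memory before writing to it, which a nonrecursive program cannot do. We also use an idea familiar from catalytic computation [Buhrman et al., 2014], namely comparing an uncleared register before and after an addition.

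## 7 Conclusions

On bounded horizons, the cost of an inexpressible regular language depends on a finite set of semigrouplike operators only through whether it offers a counter, $\Diamond$, and $\mathcal F$. The particular groups decide which languages are expressible, but they do not affect the growth rate for the others. We leave open the classification for finite operators that are not closed, and the optimal dependence of the constants on the language.

# Appendix

Part A develops the tools. Part B proves the results in the order in which they were stated.

## A Preliminary Results

### A.1 Programs as Automata

Let $A$ be the minimal automaton of $L$, with state set $Q$. Let $K\ge2$ bound the domain sizes of the operators in $\mathbf T$.

Given a query, add one delay whose operand is the designated variable, and call the resulting program $P$. Its *components* are its delay and transformation definitions, numbered $1,\dots,s$ in an order compatible with the dependencies. Put $\Delta=K^2s$.

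The state of a transformation definition is its current domain element. The state of a delay is the current value of its operand, initially 0. A *configuration* lists the states of all components. At each step, component $i$ applies a transformation determined by the current letter and the previous states of components $1,\dots,i-1$. Hence the first $i$ components form an automaton, for every $i$. Because of the added delay, the full configuration determines acceptance.

Distinct states of $A$ are distinguished by a word shorter than $|Q|$. So, if $P$ is correct up to horizon $\ell$:

> $(*)$ Two words of length at most $\ell-|Q|$ that lead $P$ to the same configuration lead $A$ to the same state.

We regard each component as an automaton whose letters are its transformations. By closedness, an operator has a flip-flop exactly when it offers $\mathcal F$. The transformations of a delay are the two constant maps. They are closed under composition and offer neither $\Diamond$ nor a counter, so delays need no separate treatment below.

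A component *exits* at a step if its state moves to a different region. In any run, each component exits fewer than $K$ times. A run that returns to its starting configuration has no exit.

### A.2 Merging

**Lemma 1.** *Consider an automaton with at most $k$ states and no flip-flop. If $xw=x'w$, and $x$, $x'$, $xw$ lie in one region, then the prefix of $w$ of length $\min(|w|,k^2)$ merges $x$ and $x'$.*

*Proof.* Otherwise some pair $(r_0,r_1)$ of distinct states occurs twice in the first $k^2$ steps. Both states lie in the region, and a non-empty word $e$ fixes both. A suffix of $w$ merges them inside the region. Extending that suffix by a path to $r_j$ gives $y_j$, and hence a flip-flop. ∎

**Lemma 2.** *Suppose $\mathbf T$ does not offer $\mathcal F$. Consider two runs of the first $i$ components on the same word of length $n$, ending in the same configuration. Suppose each component exits at the same steps, and from the same states, in both runs. Then the runs agree from time $\min(n,\Delta)$ on.*

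*Proof.* Let $t_j=\min(n,jK^2)$. We show by induction that the first $j$ components agree from time $t_j$ on. The case $j=0$ is empty.

After time $t_{j-1}$, component $j$ applies the same transformations in both runs. Let $t\ge t_{j-1}$ be the time just before its next exit, or $t=n$ if there is none. By assumption its two states agree at time $t$. Between $t_{j-1}$ and $t$ it therefore stays in one and the same region in both runs. By Lemma 1 its states agree at time $\min(t,t_{j-1}+K^2)\le t_j$, and hence from then on. ∎

### A.3 Missing Operators

**Lemma 3.** *Suppose $\mathbf T$ offers no counter. Then every transformation $\tau$ of a component satisfies $\tau^K=\tau^{K+1}$. If a non-empty word $y$ fixes the first $i-1$ components of a configuration $c$, it fixes the first $i$ components of $cy^K$. In particular, $y$ fixes $cy^{Ks}$ for every $c$.*

*Proof.* Suppose $\tau$ has a cycle of length $n\ge2$, and let $p$ be a prime dividing $n$. The powers of $\tau^{n/p}$ act as $\mathcal C_p$ on an orbit, which is excluded. So all cycles are fixed points, and $\tau^K=\tau^{K+1}$.

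If $y$ fixes the first $i-1$ components, every copy of $y$ induces the same transformation on component $i$. By closedness it is one of that component's transformations. This gives the second claim, and induction gives the third. ∎

**Lemma 4.** *Suppose $\mathbf T$ does not offer $\Diamond$. After $K$ steps, every component is in a region that cannot be left. If $\mathbf T$ also offers no counter, every sequence of $K^2$ transformations merges all states of such a region.*

*Proof.* Let $x$ be a state on a cycle. By closedness, some idempotent transformation $e$ fixes $x$. Take any such $e$ and any transformation $a$, and let $z$ be the idempotent power of $eae$. Both $e$ and $z$ fix $xz$. If $xz\ne x$, then $e$ and $z$ act on $\{x,xz\}$ as $\Diamond$. Hence $xz=x$, and so $x$ is reachable from $xa$. Thus a region with a cycle cannot be left. Every run repeats a state within $K$ steps, which proves the first claim.

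If the second claim fails, a pair of distinct states repeats. So the region has distinct states $x$ and $x'=xa$ fixed by a common idempotent $e$. With $z$ as above, Lemma 3 gives $z\,eae=z$. Then $x=xz=xz\,eae=x\,eae=x'$, a contradiction. ∎

### A.4 Assembling a Program from Regions

A *tracker* for a state $q$ of $A$ is a program with an extra input $\mathit{on}$ and the following property. Suppose $\mathit{on}$ holds exactly at the times after some $t_0\ge0$, and the letters are $a_1,a_2,\dots$. Then at each time $t>t_0$ the program outputs $qa_{t_0+1}\cdots a_t$, provided this state is in the region of $q$. If $q$ is not on a cycle, the requirement is vacuous.

**Lemma 5.** *If $\mathbf T$ offers $\Diamond$ and every state of $A$ has a tracker in $\mathcal L(\mathbf T)$, then $\mathcal L(\mathbf T)$ expresses $L$.*

*Proof.* We treat the regions in topological order. For each state $r$ we define a variable saying that $A$ is currently in $r$. A delay then says whether $A$ was in $r$ at the previous time. Time 1, where the previous state is the initial state, is recognised by delaying the constant true.

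Consider a region $Z$. For $q\in Z$, the variables of earlier regions and the current letter define $\mathit{enter}_q$, which says that the run enters $Z$ at $q$ in this step. We run the tracker for $q$ with $\mathit{on}_q=\mathcal D\Diamond\mathit{enter}_q$, or with $\mathit{on}_q$ always true if $q$ is initial.

Define a *guess*, which is $q$ when $\mathit{enter}_q$ holds and is the output of the tracker for $q$ when $\mathit{on}_q$ holds. The guess at time 0 is the initial state. The run enters $Z$ at most once, and the guess is correct while the run is in $Z$.

The run therefore leaves $Z$ at the first step where some $\mathit{on}_q$ holds and the letter takes the previous guess outside $Z$. A further $\Diamond$ remembers that this has happened. Now $A$ is in $r\in Z$ iff some $\mathit{enter}_q$ or $\mathit{on}_q$ with $q\in Z$ holds, the run has not left $Z$, and the guess is $r$. These definitions are nonrecursive. The query is the disjunction over the accepting states. ∎

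### A.5 Counting

Suppose $\mathbf T$ offers $\mathcal C_p$. The occurrences of a variable can be counted modulo $p^r$ with size $O(r)$. A digit is incremented when the variable holds and the new values of all lower digits are zero. Indicators for the values $0,\dots,h$ of such a counter have total size $O(h+r)$, by a decoding tree on the low digits and one zero test on the others.

Testing whether a counter with modulus greater than $\ell$ is non-zero simulates $\Diamond$ up to horizon $\ell$, with size $O(\log\ell)$.

## B Proofs

In B.2–B.5, $P$ is correct up to horizon $\ell$ and has $s$ components, as in A.1.

### B.1 Proof of Theorem 1

The expressible case is immediate, so suppose $L$ is not expressible.

Every logic achieves cost $O(\ell)$. Let $X_0(t)$ and $X_i(0)$ be the initial state of $A$, encoded by zeros, and let $X_i(t)=X_{i-1}(t-1)\,a_t$. Each $X_i$ needs a constant number of delay and static definitions, and $X_\ell(t)$ is the state of $A$ for all $t\le\ell$.

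Suppose $\mathbf T$ offers no counter. Theorem 3 gives all the linear lower bounds. In the last row it applies because, by (R2), an inexpressible language is not star-free. For star-free $L$ in the middle row, Theorem 5 gives the lower bound. For the upper bound, take the program given by (R2) and simulate each of its constantly many flip-flops by Theorem 8.

Suppose $\mathbf T$ offers a counter. If $L$ is flip-flop-free, Theorems 2 and 7 apply. Otherwise, take the program given by (R1). Simulate its group operators by Theorem 6, and its flip-flops by Theorem 8 if $\mathcal F$ is not offered. The matching lower bounds are Theorem 4 in the first two rows and Theorem 2 in the last. ∎

### B.2 Proof of Theorem 2

The automata $P$ and $A$ disagree on some word. Their product has at most $K^s|Q|$ states, so they disagree on a word shorter than that. Hence $\ell<K^s|Q|$. ∎

### B.3 Proof of Theorem 3

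(i) Choose $q,y,n$ with $qy^n=q\ne qy$, and a word $u$ leading to $q$. The words $uy^{Ks}$ and $uy^{Ks+1}$ lead $A$ to different states. By Lemma 3 they lead $P$ to the same configuration. By $(*)$, $\ell=O(s)$.

(ii) Take a shortest word on which $P$ and $A$ disagree. Suppose it has the form $uvw$ with $|u|=K$, $|v|\ge|Q|$, and $|w|=\Delta$. Delete from $v$ a loop of the run of $A$, obtaining $v'$. By Lemma 4, each component is in the same region after $uv$ and after $uv'$. By the same lemma, $w$ merges the two configurations one component at a time, using $K^2$ letters for each. So $uv'w$ is a shorter disagreement, which is impossible. Hence $\ell<K+|Q|+\Delta=O(s)$. ∎

### B.4 Proof of Theorem 4

Let $r_0,r_1,e,y_0,y_1$ form a flip-flop of $A$. Replacing $y_0,y_1$ by $y_1y_0,y_0y_1$, we may assume $|y_0|=|y_1|$. Fix a word $u$ of length at least $K$ leading to $r_0$. For $b\in\{0,1\}^n$ let
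$$w_b=u\;y_{b_1}e^{\Delta}\;y_{b_2}e^{\Delta}\cdots y_{b_n}e^{\Delta}.$$
Take the largest $n$ for which these words have length at most $\ell-|Q|$. Then $\ell=O((n+1)s)$.

The *record* of $b$ consists of the final configuration on $w_b$ together with, for every exit, the component, the step, and the state from which it exits.

Suppose $b\ne b'$ have the same record, and let $j$ be the last position where they differ. Apply Lemma 2 to the two runs on the common suffix that follows $y_{b_j}$ and $y_{b'_j}$. This suffix starts with $e^\Delta$, so the configurations agree at the end of that factor. At that point $A$ is in $r_{b_j}$ and $r_{b'_j}$ respectively, contradicting $(*)$.

All records are therefore distinct, and
$$2^n\le K^s(K\ell+1)^{Ks}.$$
Thus $n=O(s\log\ell)$ and $\ell=O(s^2\log\ell)$.

If $\mathbf T$ does not offer $\Diamond$, Lemma 4 places all exits within the common prefix $u$. Then $2^n\le K^s$ and $\ell=O(s^2)$. ∎

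### B.5 Proof of Theorem 5

We show that if $\ell\ge Cs^2$, for a suitable constant $C$, then every state of $A$ has a tracker. By Lemma 5 this contradicts the assumption on $L$.

Fix a state $q$ on a cycle and a non-empty word $y$ with $qy=q$ and $|y|\le|Q|$. Call a word $x$ *internal* if $qx$ is in the region of $q$. Put
$$N=Ks,\qquad M=(K+1)(2|Q|+\Delta+N|Q|)=O(s).$$
Call a configuration $c$ *stable* if $cy=c$ and no internal word of length at most $M$ causes an exit when read from $c$.

**Step 1.** *Some word of length $O(s^2)$ leads $A$ to $q$ and $P$ to a stable configuration $c$.*

Read a shortest word leading to $q$, and then repeat the following round. Read $y^N$, after which the configuration is fixed by $y$, by Lemma 3. If it is stable, stop. Otherwise read an internal word of length at most $M$ that causes an exit, and return to $q$ by a shortest path. Each round has length $O(s)$, and there are fewer than $Ks$ exits in total.

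**Step 2.** *If $qz=q$ and $|z|\le2|Q|+\Delta$, then $\sigma=zy^N$ fixes $c$.*

Let $c_j=c\sigma^j$. Every $c_j$ is fixed by $y$. The word $\sigma^{K+1}$ is internal and has length at most $M$, so it causes no exit from $c$.

Suppose $c_0\ne c_1$, and let $i$ be the first component where they differ. For the rest of this step, restrict all configurations to the first $i$ components. Lemma 3, applied to $\sigma$, gives $c_K=c_{K+1}$.

Suppose $c_{j+1}=c_{j+2}$ with $0\le j<K$. The runs from $c_j$ and $c_{j+1}$ on $y^\Delta\sigma$ end in the same configuration and have no exit. By Lemma 2,
$$c_j=c_jy^\Delta=c_{j+1}y^\Delta=c_{j+1}.$$
Descending on $j$ gives $c_0=c_1$, a contradiction.

**Step 3.** *For every internal $x$ there is an internal $x'$ with $|x'|<|Q|+\Delta$, $qx'=qx$, and $cx'=cx$.*

It suffices to shorten an internal word $uw$ with $|u|=|Q|$ and $|w|=\Delta$, since this can be applied repeatedly to a prefix of $x$. Delete a loop of $A$ from $u$, obtaining a shorter word $u'$ with $qu'=qu$. Choose $v$ with $|v|<|Q|$ and $quwv=q$.

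By Step 2, both $uwvy^N$ and $u'wvy^N$ fix $c$, so neither causes an exit. Apply Lemma 2 to the runs from $cu$ and $cu'$ on $wvy^N$. It gives $cuw=cu'w$.

**Step 4.** *There is a tracker for $q$.*

By Steps 1 and 3, every pair $(cx,qx)$ with $x$ internal is reached from the initial pair by a word of length $O(s^2)$. Choose $C$ so that this length is at most $\ell-|Q|$. By $(*)$, the configuration $cx$ determines $qx$ for internal words $x$ of any length.

Take a copy of $P$ whose transformation definitions start from their states in $c$. While $\mathit{on}$ is false, each of them applies the composite transformation that it undergoes when $y$ is read from $c$. This transformation is available by closedness, and it fixes the state. Until $\mathcal D\,\mathit{on}$ holds, replace the output of each delay by its state in $c$.

After time $t_0$, this copy runs as $P$ does from $c$. Its configuration is visible to static definitions, because every $\psi$ is injective and the state of a delay is the value of its operand. These definitions output the state of $A$ that the configuration determines. ∎

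### B.6 Proof of Theorem 6

Let $\mathbf T$ offer $\mathcal C_p$, and let $G$ be a non-trivial finite group. It suffices to compute the prefix products of a stream $g_1,g_2,\dots$ of elements of $G$. An *event* is a time $t$ with $g_t\ne1$.

**Cells.** Let $R$ be a power of $p$. A *cell* is given by a map $\lambda:\mathbb Z_R\to G$. It counts events modulo $R$, starting from 0. When an event $g$ moves its counter from $x$ to $x+1$, it outputs
$$\lambda(x)\,g\,\lambda(x+1)^{-1}.$$
At all other times it outputs 1. Let $h_t$ be its output and $x_t$ its counter at time $t$. The product of the outputs telescopes, so
$$g_1\cdots g_t=\lambda(0)^{-1}\,h_1\cdots h_t\,\lambda(x_t).\tag{1}$$

A *filter* is a chain of $n$ cells, each reading the output of the previous one. An event *survives* if it is still an event in the output of the last cell. A surviving event advances all $n$ counters. A filter never creates an event.

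**Claim.** *There is a filter such that, whatever its counter values, no $R-1$ successive events all survive.*

Choose $n$ with $|G|(1-1/|G|)^n\le1/2$. Then choose a power $R$ of $p$ with $R^n2^{1-R}<1$. Pick all values of $\lambda_1,\dots,\lambda_n$ independently and uniformly from $G$.

Fix counter values $x_1,\dots,x_n$. For $1\le j\le R-1$, let $E_j$ be the condition that some $g\ne1$ survives when the counters are $x_1+j-1,\dots,x_n+j-1$. If $R-1$ successive events survive from the given values, then every $E_j$ holds.

Condition on the values $\lambda_i(x_i+j')$ for all $i$ and all $0\le j'<j$. They determine $E_1,\dots,E_{j-1}$. Since $j<R$, the values $\lambda_i(x_i+j)$ are still independent and uniform. For a fixed $g\ne1$, each cell that receives an event therefore outputs a uniform element, independently of the earlier cells. So $g$ survives with probability $(1-1/|G|)^n$, and $E_j$ has conditional probability at most $1/2$.

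Hence all the $E_j$ hold with probability at most $2^{1-R}$. A union bound over the $R^n$ counter values proves the claim.

**The program.** The filter depends only on $G$ and $p$, so it has constant size. It turns $N\ge R$ events into at most
$$N-\lfloor N/R\rfloor\le\Big(1-\frac1{2R}\Big)N$$
events. After a chain of $O(\log\ell)$ filters, fewer than $R$ events remain within the horizon.

Number the remaining events with a counter. For each $j<R$ and $g\in G$, increment a separate $\mathcal C_p$ when the $j$-th event occurs with value $g$. This stores all remaining events with constant size, and so gives their product. Applying (1) backwards through the $O(\log\ell)$ cells recovers $g_1\cdots g_t$, with constant size per cell. ∎

### B.7 Proof of Corollary 1

For $\mathbf T=\{\mathcal C_p\}$, the program of B.6 has $O(\log\ell)$ components and no delay, and its configuration determines the product. Each letter adds to each component an amount determined by the earlier components. Such maps belong to an iterated wreath product of cyclic groups of order $p$, which is a $p$-group. ∎

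### B.8 Proof of Theorem 7

We show that $L$ is expressible with $\Diamond$ and the operator of the symmetric group on $Q$. The theorem then follows from A.5 and Theorem 6. By Lemma 5, applied to these two operators, it suffices to build a tracker for each state $q$.

Let $Z$ be the region of $q$, and let $d=|Q|^2$. For a word $x$ of length $d$ and a letter $a$, Lemma 1 shows that $a$ is injective on
$$\{rx : r\in Z,\ rxa\in Z\}.$$
Extend this injection to a permutation $\pi_{x,a}$ of $Q$.

The tracker uses delays to keep the previous $d$ letters and the previous $d$ values of $\mathit{on}$. From these it computes the state directly up to time $t_0+d$. Its group operator holds the identity until that time. At time $t_0+d$ it multiplies by a permutation that sends $q$ to the current state. At each later step it multiplies by $\pi_{x,a}$, where $a$ is the current letter and $x$ consists of the $d$ letters before it.

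By induction, the stored permutation sends $q$ to the current state for as long as the run stays in $Z$. ∎

### B.9 Proof of Theorem 8

An *$(r,N)$-register* is a program whose inputs are a variable $\mathit{write}$ and an $r$-bit value. As long as at most $N$ writes have occurred, it outputs the last value written, or zero if there is none.

**Lemma 6.** *If $\mathbf T$ offers $\Diamond$ and $\mathcal C_p$, and $2\le 2^r\le\sqrt W$, there is an $(r,W)$-register of size $O(W)$.*

*Proof.* Let $h$ be the least power of $p$ with $h\ge\sqrt W$. For each value, divide the writes of that value into consecutive *pages* of $h$ writes. One counter modulo $h$ for each value detects when a write opens a new page. There are at most $J=\lfloor W/h\rfloor+2^r=O(\sqrt W)$ pages, and a further counter numbers them in order of opening. This part has size $O(\sqrt W\log W)$.

For each $j\le J$, use $r+1$ once operators to store that page $j$ has been opened, and its value. A counter $n_j$, with modulus greater than $W$, counts the writes of that value from the opening write on. For $1\le i\le h$ define
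$$\mathit{old}_{j,i}:=\Diamond\big(\mathit{write}\wedge\mathcal D[n_j=i]\big).$$

The indicator $[n_j=i]$ first holds at the $i$-th write of page $j$. The variable $\mathit{old}_{j,i}$ becomes true at the next write, whatever its value. So $[n_j=i]\wedge\neg\mathit{old}_{j,i}$ holds exactly when the latest write is the $i$-th write of page $j$. The register outputs the value of the page for which this holds for some $i$, or zero if there is no such page.

Every definition depends only on those introduced before it. Each page has size $O(h+\log W)$, so the total size is $O(W)$. ∎

**Lemma 7.** *There is a $(1,N)$-register of size $O(N)$ if $\mathbf T$ offers $\Diamond$ or a counter, and of size $O(N/\log N)$ if it offers both.*

*Proof.* For the first claim, we define indicators for "exactly $j$ writes so far", for all $j\le N$, with total size $O(N)$. With a counter, this is A.5. With $\Diamond$, we use the variables $u_1:=\Diamond\mathit{write}$ and $u_{j+1}:=\Diamond(\mathit{write}\wedge\mathcal Du_j)$, where $u_j$ says that at least $j$ writes have occurred. The bit of the $j$-th write is stored in its own $\Diamond$ or $\mathcal C_p$, and the indicators select the output.

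For the second claim, let $N$ be large. Let $k$ be the largest power of $p$ such that $r=k\lceil\log_2p\rceil$ satisfies $2^r\le N^{1/3}$. Then $k=\Theta(\log N)$, and $W=\lceil N/k\rceil$ satisfies $2^r\le\sqrt W$.

Number the writes from 0, and give write $n$ the *slot* $n\bmod k$. Keep a vector $z=(z_0,\dots,z_{k-1})$ of counters modulo $p$, encoded in binary in $r$ bits and initially zero. A write of bit $b$ in slot $i$ adds $b$ to $z_i$. At each write in slot 0, the previous value of $z$, obtained by delays, is written as a *snapshot* to the $(r,W)$-register of Lemma 6.

At most $W$ snapshots are taken, and each slot is used at most once per snapshot. So, if the last write used slot $i$, its bit is 1 exactly when $z_i$ differs from its value in the snapshot. Before the first write both vectors are zero. The size is $O(W+k)=O(N/\log N)$. ∎

We can now simulate the flip-flop. By symmetry, assume its initial value is 0. A *command* is a step at which it is set or reset. Fix $d\ge1$, and use delays to keep the operands of the last $d$ steps.

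At time $t$, if there was a command at time $t-d$ and none in $(t-d,t]$, write the bit of that command to a register. These writes are more than $d$ steps apart, so a $(1,\lceil\ell/d\rceil)$-register suffices.

If there is a command in $(t-d,t]$, output the bit of the latest one. Otherwise output the register, which then holds the bit of the latest command, or 0 if there has been none. Apart from the register, this has size $O(d)$.

By Lemma 7, taking $d=\lceil\sqrt\ell\,\rceil$ gives total size $O(\sqrt\ell)$. If both $\Diamond$ and a counter are offered, take $d=\lceil\sqrt{\ell/\log\ell}\,\rceil$. The register then handles $\Theta(\sqrt{\ell\log\ell})$ writes, and the total size is $O(\sqrt{\ell/\log\ell})$. ∎
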